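# On the best possible choice of auxiliary points in a Newton-like method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a Newton-like method can be improved through its auxiliary points. Each step inverts a convex combination of $k$ values of the derivative, and the points and weights may be chosen with full knowledge of the solution. Consider a regular zero of an operator on $\ell_p^d$, where $1\le p\le2$ and $k<d$, whose derivative has a concave modulus of continuity $\omega$. We show that the best factor by which a small error $\varepsilon$ can be guaranteed to decrease is, up to absolute constants,
$$k^{-1}\min\{k,d-k\}^{1/p}\,\omega(\varepsilon/k).$$
A single operator enforces the lower bound for all starting points, all choices and all steps after the first. In particular, in the worst case over this class, no choice of auxiliary points makes the method of Sahu, Singh and Zhao with exact derivatives better than Newton's method by more than a constant factor per step, already in $\mathbb R^3$. For smoother operators we find the exact optimal orders in $\ell_2$. We also show that analyticity roughly halves the number of points needed to reach the solution exactly from an initial segment of each ray.

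*Mathematics Subject Classification.* 65J15, 65H10, 49M15, 41A55.

*Key words and phrases.* Newton-like method, auxiliary points, modulus of continuity, lower bound, mean value theorem.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $D\subseteq X$ be open and convex. We write $\ell_p^d$ for $\mathbb R^d$ with the $p$-norm, put $\ell_p^\infty=\ell_p$, and denote the unit vectors and coordinate functionals by $e_i$ and $e_i^*$. The symbol $\Omega$ stands for the continuous, concave, nondecreasing functions $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. We are concerned with the equation
$$F(x)+G(x)=0,\tag{1.1}$$
where $F:D\to Y$ has a continuous Fréchet derivative $F'_x$ and $G:D\to Y$ is Lipschitz.

For $G=0$, Bartle [2] studied the iteration
$$x_{n+1}=x_n-F'^{-1}_{z_n}F(x_n),\tag{1.2}$$
in which $\{z_n\}$ is an auxiliary sequence in $D$. Vijesh and Subrahmanyam [17] mixed $F'_{z_n}$ with $F'_{x_n}$, and Argyros and Hilout [1] treated (1.1) with an approximation $A(x)$ of $F'_x$. In [16], Sahu, Singh and Zhao joined these ideas. For $A(x)=F'_x$, the case considered here, their method reads
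$$x_{n+1}=x_n-\big(\lambda F'_{x_n}+(1-\lambda)F'_{z_n}\big)^{-1}\big(F(x_n)+G(x_n)\big),\qquad\lambda\in[0,1].\tag{1.3}$$
Under $\omega$-type conditions and a smallness assumption, they proved convergence for every $\{z_n\}$ near $x_0$.

Their theorem treats $z_n$ as a perturbation, but a good choice of $z_n$ can be an advantage. For smooth $F$ and $G=0$, it raises the order of (1.2) to $1+\sqrt2$ (see [19]) and that of (1.3) to three (see [6, 14, 18]). On the real line, the mean value theorem even provides a point $z_0$ for which (1.2) is exact in one step. To find the limit of all such improvements, we consider the iteration
$$x_{n+1}=x_n-\Big(\sum_{i=1}^k\lambda_{n,i}F'_{z_{n,i}}\Big)^{-1}\big(F(x_n)+G(x_n)\big),\qquad \lambda_{n,i}\ge0,\quad\sum_{i=1}^k\lambda_{n,i}=1.\tag{1.4}$$
The weights and the points $z_{n,i}\in D$ are unrestricted and may depend on the solution.

The known order barriers do not settle this question. They include the conjecture of Kung and Traub [12], proved by Colbrook [5], the bounds of Castro Marín [4] for systems, and those of Jang and Ryu [9] for fixed points. These results limit what a method can learn from its evaluations, whereas in (1.4) nothing is hidden from the method.

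The closest earlier result is the mean value theorem of McLeod [13]. For $G=0$, it implies that (1.4) can be made exact near a regular zero when $k\ge\dim X$. Its failure on a segment for smaller $k$ does not yield a lower bound for (1.4). The points may leave the segment, and a later step may repair an earlier one (Example 3.7).

The purpose of this paper is to prove lower bounds that hold for all these choices, together with matching upper bounds. We know of no earlier bounds of this kind. Our main result (Theorem 3.1) determines, for $G=0$ and up to absolute constants, the best guaranteed error reduction near a regular zero in $\ell_p^d$, $1\le p\le 2$, for all $k$, $d$ and $\omega\in\Omega$. Corollary 3.2 applies it to (1.3), including the term $G$.

We then take $G=0$ and assume more smoothness. For sufficiently smooth operators on $\ell_2$, the optimal order of (1.4) is $2k+1$. That of (1.3) is three, except that it is two for $\lambda=1$ and four for $\lambda=\frac14$ (Theorem 3.5). In $\mathbb R^d$, exact termination can be impossible for a $C^\infty$ operator whenever $k<d$, and for a polynomial one whenever $2k<d$. For analytic operators and $2k>d$, it is possible from an initial segment of every ray issuing from a regular zero (Theorem 3.6). An example closes the paper.

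## 2. Preliminaries

Every $\omega\in\Omega$ is subadditive and satisfies
$$\omega(ct)\ge c\,\omega(t)\quad\text{for }0\le c\le1,\ t\ge0.\tag{2.1}$$
The space $X$ has *type $p$ with constant $T$* if $\mathbb E\|\sum\sigma_iy_i\|^p\le T^p\sum\|y_i\|^p$ for all finite families $y_i\in X$, where the $\sigma_i$ are independent random signs. Every space has type $1$ with $T=1$. For $1\le p\le2$, the space $\ell_p^d$ has type $p$ with $T=1$, since $\mathbb E|\sum\sigma_ia_i|^p\le(\sum a_i^2)^{p/2}\le\sum|a_i|^p$ for scalars $a_i$.

For $k\in\mathbb N$, $d\in\mathbb N\cup\{\infty\}$ and $1\le p\le2$, put
$$\mu=\max\{0,\min\{k,d-k\}\},\qquad\theta=\mu^{1/p}/k.\tag{2.2}$$

We need two classical lemmas. The first is the Fenchel–Bunt theorem on convex hulls of connected sets, applied to a curve.

**Lemma 2.1** (see McLeod [13]). *If $\dim X=d<\infty$ and $f:[0,1]\to X$ is continuous, then $\int_0^1f$ is a convex combination of $d$ values of $f$.*

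**Lemma 2.2** (Krein; see [11, Chapter II]). *Let $V\subset C[a,b]$ be an $n$-dimensional space whose nonzero elements have at most $n-1$ zeros. Then some quadrature rule with $\lceil n/2\rceil$ nodes in $[a,b]$ and positive weights equals $\int_a^bu$ for all $u\in V$.*

The next lemma uses Maurey's empirical method [15]. Its first case is stratified sampling [7], and the role of type in vector-valued integration is known from [8]. The second case gives the additional gain when $k$ is close to $d$.

**Lemma 2.3.** *Let $X$ have dimension $d$ and type $p$ with constant $T$. Let $f:[0,1]\to X$ satisfy $\|f(s)-f(t)\|\le\omega(|s-t|)$ with $\omega\in\Omega$. Then there are $t_1,\dots,t_k\in[0,1]$ and $\lambda_i\ge0$ with $\sum\lambda_i=1$ such that*
$$\Big\|\sum_{i=1}^k\lambda_if(t_i)-\int_0^1f\Big\|\le16\,T\theta\,\omega(1/k).$$

*Proof.* By Lemma 2.1 we may assume $k<d$. Let $\xi_1,\dots,\xi_j$ be independent random vectors, each taking values in a compact set of diameter at most $\delta$, and let $\xi_i'$ be independent copies. Jensen's inequality and symmetry give
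$$\mathbb E\Big\|\sum(\xi_i-\mathbb E\xi_i)\Big\|^p\le\mathbb E\Big\|\sum\sigma_i(\xi_i-\xi_i')\Big\|^p\le T^pj\,\delta^p.\tag{2.3}$$

*Case 1: $d-k\ge k/2$.* Take independent $\tau_i$, uniform on $[\frac{i-1}k,\frac ik]$, and put $\xi_i=f(\tau_i)/k$. Then $\sum\mathbb E\xi_i=\int_0^1f$, and (2.3) holds with $j=k$ and $\delta=\omega(1/k)/k$. Since $\mu\ge k/2$, some outcome has error at most $Tk^{1/p-1}\omega(1/k)\le2T\theta\,\omega(1/k)$.

*Case 2: $1\le d-k<k/2$.* Now $\mu=d-k$. Lemma 2.1 gives an exact rule with nodes $t_1\le\dots\le t_d$. Form the $P=\lfloor d/2\rfloor$ pairs $(t_{2i-1},t_{2i})$. Let $w_i$ be the total weight of the $i$th pair and let $h_i=t_{2i}-t_{2i-1}$. Then
$$\sum_{i=1}^P(w_i+h_i)\le2,\qquad P-\mu+1\ge\frac{k-\mu+1}2>\frac k4.$$
Hence $P\ge\mu$, and the $\mu$ smallest of the numbers $w_i+h_i$ are at most $8/k$.

In each of these $\mu$ pairs, independently, move the whole weight $w_i$ to one of the two nodes, chosen with probability proportional to its weight. If $w_i=0$, choose either node. The new rule has $d-\mu=k$ nodes and expected value $\int_0^1f$. The two possible contributions of a pair differ by at most
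$$w_i\,\omega(h_i)\le\max\{w_i,kw_ih_i\}\,\omega(1/k)\le\frac{16}k\,\omega(1/k).$$
The assertion follows from (2.3) with $j=\mu$. □

The lower bound requires a smooth substitute for the norm of $\ell_p^d$.

**Lemma 2.4.** *Let $X=\ell_p^d$ with $1\le p\le2$, and let $m\le d$ be a positive integer. There is a norm $N\le\|\cdot\|$ on $X$ with the following properties:*

(a) *$\|x\|\le\sqrt2\,N(x)$ for $x\in\operatorname{span}\{e_1,\dots,e_m\}$, and for all $x$ if $p=2$.*

(b) *$N$ is Fréchet differentiable away from $0$, and for $x,y\ne0$,*
$$\|N'_x\|\le1,\qquad\|N'_x-N'_y\|\le\frac{2m\|x-y\|}{N(x)}.$$

*Proof.* Define
$$N(x)^2=\inf_{y\in X}\big(\|y\|_p^2+m\|x-y\|_2^2\big).$$
Then $N$ is a seminorm, and taking $y=x$ gives $N(x)\le\|x\|_p$. From $\|x\|_2\le\|y\|_p+\|x-y\|_2$ we get $\|x\|_2\le\sqrt2N(x)$, so $N$ is a norm. If $x$ is supported on the first $m$ coordinates, projecting onto them gives $\|x\|_p\le\|y\|_p+\sqrt m\,\|x-y\|_2$. This proves (a).

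The function $\frac12N^2$ is the restriction to $X$ of a Moreau envelope on $\ell_2^d$, namely that of the proper lower semicontinuous convex function $\frac12\|\cdot\|_p^2$. This envelope is Fréchet differentiable with an $m$-Lipschitz gradient [3, Chapter 12]. The inclusion $X\to\ell_2^d$ has norm one, so $x\mapsto N(x)N'_x$ is $m$-Lipschitz from $X\setminus\{0\}$ to $X^*$. Also $\|N'_x\|\le1$, because $N$ is $1$-Lipschitz. Now (b) follows from $m+1\le 2m$ and
$$N(x)(N'_x-N'_y)=\big(N(x)N'_x-N(y)N'_y\big)+\big(N(y)-N(x)\big)N'_y.\qquad\square$$

A path moving along one coordinate axis at a time is the familiar reason why $d$ cannot be lowered in Lemma 2.1. We need a path that does this at every scale.

**Lemma 2.5.** *Let $X$ and $m$ be as in Lemma 2.4, and let $\omega\in\Omega$. There is a map $g:[0,\infty)\to X$ such that:*

(a) *each $g(t)$ is a nonnegative multiple of one of $e_1,\dots,e_m$;*

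(b) *$\|g(t)\|\le\omega(t/(2m))$ and $\|g(s)-g(t)\|\le2\omega(|s-t|)$;*

(c) *$\gamma(r)=\int_0^rg$ satisfies $e_i^*(\gamma(r))\ge\frac r{8m}\,\omega\big(\frac r{8m}\big)$ for $1\le i\le m$ and $r\ge0$.*

*Proof.* For $j\in\mathbb Z$, put $r_j=(1+1/m)^j$ and $I_j=[r_j,r_{j+1}]$, so that $I_j$ has length $h_j=r_j/m$. Let $i(j)\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$. Set $g(0)=0$ and
$$g(t)=\omega\big(\min\{t-r_j,\,r_{j+1}-t\}\big)\,e_{i(j)}\quad\text{for }t\in I_j.$$
Then (a) and the first part of (b) are clear. If $s$ and $t$ lie in the same $I_j$, the second part follows from subadditivity. Otherwise $0$ or some $r_j$ lies in the closed interval between them, and both $\|g(s)\|$ and $\|g(t)\|$ are at most $\omega(|s-t|)$.

For (c), let $r_J\le r<r_{J+1}$, and choose $j\in\{J-m,\dots,J-1\}$ with $i(j)=i$. Since $(1+1/m)^{m+1}\le4$, we have $r_j\ge r/4$, and so $h_j/2\ge r/(8m)$. By (2.1),
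$$e_i^*(\gamma(r))\ge2\int_0^{h_j/2}\omega(t)\,dt\ge\frac{h_j}2\,\omega\Big(\frac{h_j}2\Big).\qquad\square$$

## 3. Convergence analysis

A *$k$-point step* from $x\in D$ produces
$$x^+=x-L^{-1}\big(F(x)+G(x)\big),\qquad L=\sum_{i=1}^k\lambda_iF'_{z_i},$$
where $z_i\in D$, $\lambda_i\ge0$, $\sum\lambda_i=1$ and $L$ is invertible. A *$k$-point sequence* is a finite or infinite sequence generated by such steps. Thus (1.2) generates one-point sequences and (1.3) generates two-point sequences. We use the following conditions:

- $(\mathcal C1)$ $x^*\in D$ solves (1.1), and $F'_{x^*}$ has a bounded inverse $\Gamma$;
- $(\mathcal C2)$ $\|\Gamma(F'_x-F'_y)\|\le\omega(\|x-y\|)$ for all $x,y\in D$.

We write $\varepsilon=\|x-x^*\|$, $\varepsilon^+=\|x^+-x^*\|$ and $\varepsilon_n=\|x_n-x^*\|$.

Two identities will be used repeatedly. First, let $G=0$, $h=x-x^*$ and $z_i=x^*+t_ih$. Then
$$x^+-x^*=(\Gamma L)^{-1}\Big(\sum_{i=1}^k\lambda_if(t_i)-\int_0^1f\Big),\qquad f(t)=\Gamma F'_{x^*+th}h.\tag{3.1}$$
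Second, let $X=Y$, and suppose that $\varphi\in X^*$ satisfies $\varphi F'_{z_i}=\varphi$ for all $i$. Then $\varphi L=\varphi$, hence $\varphi L^{-1}=\varphi$, and
$$\varphi(x^+)=\varphi\big(x-F(x)-G(x)\big).\tag{3.2}$$

We can now state the main result.

**Theorem 3.1.** *Let $k\in\mathbb N$, $d\in\mathbb N\cup\{\infty\}$, $1\le p\le2$ and $\omega\in\Omega$, and let $\mu,\theta$ be given by (2.2).*

(a) *Let $X$ have dimension $d$ and type $p$ with constant $T$. Assume $G=0$, $(\mathcal C1)$ and $(\mathcal C2)$. From every $x\in D$ with $\omega(\varepsilon)\le\frac12$ there is a $k$-point step such that*
$$\varepsilon^+\le32\,T\theta\,\omega(\varepsilon/k)\,\varepsilon.\tag{3.3}$$

(b) *Let $k<d$, $\kappa\ge0$ and $X=Y=D=\ell_p^d$. There are an operator $F$ and a $\kappa$-Lipschitz operator $G$ with $G(0)=0$, satisfying $(\mathcal C1)$ and $(\mathcal C2)$ with $x^*=0$ and $\Gamma=I$, for which the following holds. Every $k$-point sequence with $x_0\ne0$ has $x_n\ne0$ for all $n$, and*
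$$\varepsilon_{n+1}\ge\Big[2^{-12}\,\theta\,\omega(\varepsilon_n/k)+\kappa\Big(\frac\mu{k+\mu}\Big)^{1/p}\Big]\varepsilon_n\quad\text{for all }n\ge1.\tag{3.4}$$
*If $d\le2k$ or $p=2$, then (3.4) also holds for $n=0$.*

For $\kappa=0$ we have $G=0$, and the two bounds in $\ell_p^d$ differ by an absolute constant. The case $p=1$ also gives the worst case over all normed spaces of dimension $d$. There, for $k<d$, the optimal factor is comparable to $(1-k/d)\,\omega(\varepsilon/k)$.

*Proof.* (a) We may assume $\varepsilon>0$. The function $f$ in (3.1) has the modulus of continuity $t\mapsto\varepsilon\,\omega(\varepsilon t)$, which belongs to $\Omega$. Choose $t_i$ and $\lambda_i$ by Lemma 2.3. By $(\mathcal C2)$ we have $\|\Gamma L-I\|\le\omega(\varepsilon)\le\frac12$. The Banach lemma shows that $L$ is invertible and $\|(\Gamma L)^{-1}\|\le2$. Now (3.1) gives (3.3).

(b) Put $m=k+\mu$, so that $m\le\min\{2k,d\}$, and let $E=\operatorname{span}\{e_1,\dots,e_m\}$. With $N$, $g$ and $\gamma$ from Lemmas 2.4 and 2.5, define
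$$\Phi(x)=\gamma(N(x)),\qquad F(x)=x-\tfrac14\Phi(x),\qquad G(x)=-\kappa m^{-1/p}\|x\|\,(e_1+\dots+e_m).$$
Clearly $G$ is $\kappa$-Lipschitz and $F(0)=G(0)=0$.

**Step 1.** *Conditions $(\mathcal C1)$ and $(\mathcal C2)$ hold.*

Since $\|\Phi(x)\|\le\|x\|\,\omega(\|x\|)$, we have $\Phi'_0=0$ and $F'_0=I$. For $x\ne0$,
$$\Phi'_xh=N'_x(h)\,g(N(x)).\tag{3.5}$$
In particular, $\|\Phi'_x-\Phi'_0\|\le\omega(\|x\|)$. Let $x,y\ne0$, and put $\delta=\|x-y\|$ and $a=N(x)/(2m)$. Lemmas 2.4(b) and 2.5(b) give
$$\begin{aligned}\|\Phi'_x-\Phi'_y\|&\le\|g(N(x))-g(N(y))\|+\|g(N(x))\|\,\|N'_x-N'_y\|\\&\le2\omega(\delta)+\omega(a)\min\{2,\delta/a\}.\end{aligned}$$
If $\delta\le a$, the last term is at most $\omega(\delta)$ by (2.1). If $\delta>a$, it is at most $2\omega(\delta)$. Hence $\|\Phi'_x-\Phi'_y\|\le4\omega(\delta)$, which proves $(\mathcal C2)$.

**Step 2.** *For every $k$-point step from any $x$, we have $x^+\in E$ and*
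$$\|x^+\|\ge\mu^{1/p}\Big[\frac14\cdot\frac{N(x)}{8m}\,\omega\Big(\frac{N(x)}{8m}\Big)+\kappa m^{-1/p}\|x\|\Big].\tag{3.6}$$

By (3.5) and Lemma 2.5(a), the range of $\Phi'_z$ lies in one of the first $m$ coordinate axes, wherever $z$ is. The points $z_1,\dots,z_k$ therefore account for at most $k$ axes. Consequently, the relations
$$e_i^*F'_{z_1}=\dots=e_i^*F'_{z_k}=e_i^*$$
hold for all $i>m$ and for at least $m-k=\mu$ indices $i\le m$. For $i>m$, (3.2) gives $e_i^*(x^+)=0$. For the other $\mu$ indices it gives
$$e_i^*(x^+)=\tfrac14e_i^*\big(\gamma(N(x))\big)+\kappa m^{-1/p}\|x\|.$$
Lemma 2.5(c) now yields (3.6).

**Step 3.** *The estimate (3.4) holds.*

By (3.6), $x_n\ne0$ implies $x_{n+1}\ne0$. For $n\ge1$ we have $x_n\in E$, so Lemma 2.4(a) gives
$$\frac{N(x_n)}{8m}\ge\frac{\varepsilon_n}{16\sqrt2\,k}\ge\frac{\varepsilon_n}{23k}.$$
The same holds for $n=0$ if $p=2$, or if $d\le2k$, in which case $E=X$. Insert this in (3.6), and use (2.1) and $4\cdot23^2<2^{12}$. □

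We now return to the method of [16]. Assume $(\mathcal C1)$ and $(\mathcal C2)$, and let $\Gamma G$ be $\kappa$-Lipschitz. The choice $z_n=x_n$ in (1.3) gives
$$x_{n+1}-x^*=F'^{-1}_{x_n}\big[F'_{x_n}(x_n-x^*)-F(x_n)+F(x^*)-G(x_n)+G(x^*)\big],$$
and hence the usual Newton estimate
$$\varepsilon_{n+1}\le2\big(\omega(\varepsilon_n)+\kappa\big)\varepsilon_n\quad\text{whenever }\omega(\varepsilon_n)\le\tfrac12.\tag{3.7}$$
Only the constant in (3.7) can be improved by another choice.

**Corollary 3.2.** *Let $\omega\in\Omega$ and $\kappa\ge0$. On Euclidean $\mathbb R^3$ there are $F$ and a $\kappa$-Lipschitz $G$, satisfying $(\mathcal C1)$ and $(\mathcal C2)$ with $\Gamma=I$, such that every sequence (1.3) obeys*
$$\varepsilon_{n+1}\ge\big(2^{-14}\omega(\varepsilon_n)+\kappa/\sqrt3\big)\varepsilon_n\quad\text{for all }n\ge0.$$
*This holds for all $x_0$ and all $\{z_n\}$, even if $\lambda$ varies with $n$. In particular, if $\omega(\varepsilon_0)>2^{14}$, no such sequence converges. For Bartle's method, where $\lambda=0$, the same is true in $\mathbb R^2$.*

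*Proof.* Apply Theorem 3.1(b) with $p=2$ and $(k,d)=(2,3)$ or $(1,2)$, and use (2.1). If $\omega(\varepsilon_0)>2^{14}$, the errors grow at least geometrically. □

At any $x_0$ with $\omega(\varepsilon_0)\le\frac12$, we have $\|F'^{-1}_{x_0}\|\le2$. These operators therefore satisfy the smoothness hypotheses of [16, Theorem 3.1] with $A=F'$, with modulus $2\omega$ for the derivative and constant $2\kappa$ for $G$.

**Remark 3.3.** The lower bound extends beyond convex combinations. Replace $L^{-1}$ by any well-defined expression $R$ built from $F'_{z_1},\dots,F'_{z_k}$ by linear combinations, products and inverses, and suppose that $R$ equals $I$ when all its arguments equal $I$. If $\varphi F'_{z_i}=\varphi$ for all $i$, induction on the expression shows that each subexpression multiplies $\varphi$ by its scalar value at $(1,\dots,1)$. Hence $\varphi R=\varphi$, and (3.2) remains valid. Theorem 3.1(b) thus also covers negative weights, harmonic means of derivatives and steps of Jarratt's type [10].

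**Remark 3.4.** For Hölder derivatives and $d\ge2k$, the optimal factor can be attained asymptotically, in expectation, without knowing $x^*$. In the setting of Theorem 3.1(a), suppose that $D$ contains the closed ball of radius $\varepsilon$ about $x^*$. Let $y$ be the Newton iterate of $x$, so that $\|y-x^*\|\le2\varepsilon\omega(\varepsilon)\le\varepsilon$ by (3.7). Take $\lambda_i=1/k$ and $z_i=y+\tau_i(x-y)$, with $\tau_i$ as in Lemma 2.3. Each $z_i$ lies in the ball and is within $2\varepsilon\omega(\varepsilon)$ of $x^*+\tau_ih$. Comparison with (3.1) and the bound (2.3) give
$$\mathbb E\,\varepsilon^+\le2\big[Tk^{1/p-1}\omega(\varepsilon/k)+\omega(2\varepsilon\omega(\varepsilon))\big]\varepsilon.$$
For $\omega(t)=Kt^\alpha$ and fixed $k$, the second term is negligible as $\varepsilon\to0$.

From now on $G=0$, and we ask what additional smoothness can give. For an integer $l\ge1$ and $0<\alpha\le1$, the class $C^{l,\alpha}$ consists of the operators whose $l$th derivative is $\alpha$-Hölder.

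**Theorem 3.5.** *Let $s=l+\alpha$. Consider either all $k$-point steps, and put $q=2k+1$, or the steps (1.3) with a fixed $\lambda\in[0,1]$, and put $k=2$ and*
$$q=\begin{cases}2,&\lambda=1,\\4,&\lambda=\frac14,\\3,&\text{otherwise.}\end{cases}$$

(a) *If $F\in C^{l,\alpha}$ satisfies $(\mathcal C1)$, there is $C$ such that from every $x$ close enough to $x^*$ some step has $\varepsilon^+\le C\varepsilon^{\min\{s,q\}}$.*

(b) *There are $c>0$ and an operator $F\in C^{l,\alpha}$ on the open unit ball of $\ell_2$, with $F(0)=0$ and $F'_0=I$, such that every step has $\varepsilon^+\ge c\,\varepsilon^{\min\{s,q\}}$, where $x^*=0$. If $s\le q$, then $\ell_2$ may be replaced by $\ell_2^d$ for any $d>k$. If $s\ge q$, then $F$ may be taken to be a polynomial on $\ell_2$.*

*Proof.* (a) By Taylor's formula, the function $f$ in (3.1) satisfies, uniformly for bounded $t$,
$$f(t)=\sum_{j=0}^{l-1}c_jt^j+O(\varepsilon^s),\qquad\|c_j\|=O(\varepsilon^{j+1}).$$
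For fixed nodes $t_i$ and small $\varepsilon$, the points $z_i$ lie in $D$ and $\|(\Gamma L)^{-1}\|\le2$. It is therefore enough to find an admissible rule that is exact for polynomials of degree at most $q-2$.

For general steps, take the $k$-point Gauss rule. For (1.3) with $\lambda=1$, take the rule $f(1)$. For $\lambda<1$, take
$$\lambda f(1)+(1-\lambda)f\Big(\frac{1-2\lambda}{2-2\lambda}\Big).$$
This rule is exact for degree one. For $\lambda=\frac14$ it is the Radau rule, used with a Newton predictor in [14], and it is exact for degree two.

(b) **Step 1.** *The case $s\le q$.*

Put $m=k+1$. Let $\psi\ge0$ be a nonzero $m$-periodic $C^\infty$ function supported in $(0,1)+m\mathbb Z$. Define
$$\gamma_i(r)=\int_0^rt^{s-1}\psi(\log t-i)\,dt,\qquad\Phi(x)=\sum_{i=1}^m\gamma_i(\|x\|)e_i,\qquad F(x)=x-\Phi(x).\tag{3.8}$$
With $\rho=\exp(m)$ we have $\gamma_i(\rho r)=\rho^s\gamma_i(r)$. Since $\gamma_i$ is positive and continuous on $(0,\infty)$, it follows that $\gamma_i(r)\ge cr^s$ for some $c>0$.

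The map $\Phi$ is smooth away from $0$, and each of its derivatives is bounded on $\{1\le\|x\|\le\rho\}$. Scaling gives $\|\Phi^{(j)}(x)\|\le C_j\|x\|^{s-j}$ for all $j\ge0$. Hence the derivatives of order at most $l$ exist and vanish at $0$. To check that $\Phi^{(l)}$ is $\alpha$-Hölder, use the bound for $j=l$ when $\|x-y\|\ge\frac12\max\{\|x\|,\|y\|\}$, and the bound for $j=l+1$ along $[x,y]$ otherwise.

At each radius at most one $\gamma_i'$ is nonzero. For any $k$ points, (3.2) therefore applies to some $\varphi=e_i^*$ with $i\le m$. It gives $\varepsilon^+\ge\gamma_i(\varepsilon)\ge c\,\varepsilon^s$.

**Step 2.** *The case $s\ge q$, general steps.*

Let $H=\ell_2$, and let $U$ be a linear isometry of the separable Hilbert space $\bigoplus_{j=2}^{2k+1}H^{\otimes j}$ into $H$. On the open unit ball $D$ put
$$\Phi(x)=U\big(x^{\otimes2},\dots,x^{\otimes(2k+1)}\big),\qquad F(x)=x+\Phi(x),\qquad M=\sup_{z\in D}\|F'_z\|<\infty.$$
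Consider a step from $x\ne0$, and put $v=x/\varepsilon$ and $u_i=\langle z_i,v\rangle\in(-1,1)$. For a polynomial $P(t)=\sum_{j=0}^{2k}a_jt^j$, let $|P|=\sum|a_j|$ and
$$w=U\Big(\frac{a_1}2v^{\otimes2},\dots,\frac{a_{2k}}{2k+1}v^{\otimes(2k+1)}\Big).$$
Then $\|w\|\le|P|$ and $\langle\Phi(y),w\rangle=\int_0^{\langle y,v\rangle}(P(t)-a_0)\,dt$. Since $Lx^+=\sum\lambda_i\Phi'_{z_i}x-\Phi(x)$, we obtain
$$\mathcal R(P):=\int_0^\varepsilon P-\varepsilon\sum_{i=1}^k\lambda_iP(u_i)=-\langle Lx^+,w\rangle,\qquad|\mathcal R(P)|\le M\,|P|\,\varepsilon^+.\tag{3.9}$$

Let $b_k>0$ be the minimum of $\int_0^1Q^2$ over the monic polynomials $Q$ of degree $k$. For $P(t)=\prod_i(t-u_i)^2$ we have $|P|\le4^k$ and $\mathcal R(P)=\int_0^\varepsilon P\ge b_k\varepsilon^{2k+1}$. Thus (3.9) gives the assertion.

**Step 3.** *The case $s\ge q$, steps (1.3).*

Use the operator of Step 2 with $k=2$. The nodes are now $u_1=\varepsilon$, with weight $\lambda$, and $u_2=u$. Put
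$$P_1(t)=t-u,\qquad P_2(t)=(\varepsilon-t)(t-u),\qquad P_3(t)=(\varepsilon-t)(t-u)^2.$$
Direct integration gives
$$\mathcal R(P_1)=\big(\tfrac12-\lambda\big)\varepsilon^2-(1-\lambda)u\varepsilon,\qquad\mathcal R(P_2)=\frac{\varepsilon^3}6-\frac{u\varepsilon^2}2,\qquad\mathcal R(P_3)=\frac{\varepsilon^4}{36}+\frac{\varepsilon^2}2\Big(u-\frac\varepsilon3\Big)^2.$$
For $\lambda=1$ apply (3.9) to $P_1$, and for $\lambda=\frac14$ apply it to $P_3$. In the remaining cases use
$$\mathcal R\Big((1-\lambda)P_2-\frac\varepsilon2P_1\Big)=\frac{4\lambda-1}{12}\,\varepsilon^3.$$
Each polynomial used has $|P|\le8$, so the constant $c$ does not depend on $x$ or $u$. □

In finite dimensions, the number of points needed for exact termination distinguishes smooth operators from analytic ones.

**Theorem 3.6.** *Let $X=Y=\mathbb R^d$ with the Euclidean norm.*

(a) *If $k\ge d$ and $F\in C^1$ satisfies $(\mathcal C1)$, then from every $x$ close enough to $x^*$ some $k$-point step gives $x^+=x^*$.*

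(b) *If $k<d$, there is $F\in C^\infty(\mathbb R^d,\mathbb R^d)$ satisfying $(\mathcal C1)$ such that no $k$-point sequence with $x_0\ne x^*$ reaches $x^*$.*

(c) *If $2k>d$ and $F$ is real analytic and satisfies $(\mathcal C1)$, then for each $v\ne0$ there is $\delta(v)>0$ with the following property. For $0<r<\delta(v)$, some $k$-point step from $x^*+rv$ gives $x^*$.*

(d) *If $2k<d$, there is a polynomial $F$ on the open unit ball, satisfying $(\mathcal C1)$, for which every $k$-point step has $\varepsilon^+\ge4^{-k}b_k\,\varepsilon^{4k+2}$. Here $b_k>0$ is as in the preceding proof.*

*Proof.* (a) Combine Lemma 2.1 with (3.1). For small $\varepsilon$ the operator $L$ is close to $F'_{x^*}$, and hence invertible.

(b) Replace $t^{s-1}$ by $\exp(-1/t)$ in (3.8). Then $\gamma_i$ and all its derivatives tend to zero faster than any power as $r\to0$. Thus $F$ is $C^\infty$ and $F'_0=I$. As before, $\varepsilon^+\ge\min_i\gamma_i(\varepsilon)>0$ whenever $\varepsilon>0$.

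(c) We first recall a standard fact. If $W$ is a $j$-dimensional space of real meromorphic germs at $0$, then on some interval $(0,\delta)$ every nonzero element of $W$ has at most $j-1$ zeros. Indeed, fix $0\ne w_0\in W$, and take $\delta$ so small that $W$ has no poles and $w_0$ has no zeros in $(0,\delta)$. The functions $(w/w_0)'$, $w\in W$, form a space of dimension $j-1$. The claim follows by induction and Rolle's theorem.

Now put $f(t)=F'_{x^*+tv}v$. Let $V$ be the span of the constant $1$ and the coordinates of $f$, and let $n=\dim V\le d+1\le2k$. If $n\ge2$, the derivatives of the elements of $V$ form a space of dimension $n-1$, whose nonzero elements have at most $n-2$ zeros in some $(0,\delta)$. By Rolle's theorem, every nonzero element of $V$ has at most $n-1$ zeros in $[0,\delta)$. For $n=1$ this is obvious.

For $r<\delta$, Lemma 2.2 gives at most $k$ nodes $t_i\in[0,r]$ and weights $w_i>0$ that integrate $V$ exactly over $[0,r]$. In particular, $\sum w_i=r$. With $\lambda_i=w_i/r$ and $z_i=x^*+t_iv$, we get
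$$L(rv)=\sum_iw_if(t_i)=\int_0^rf=F(x^*+rv).$$
For small $r$ the operator $L$ is invertible, and so $x^+=x^*$.

(d) Let $x^*=0$ and
$$F(x)=x-\sum_{j=1}^{2k+1}\frac{\|x\|^{2j}}j\,e_j.$$
Given $z_1,\dots,z_k$ in the unit ball, write
$$P(t)=\prod_{i=1}^k\big(t-\|z_i\|^2\big)^2=\sum_{j=1}^{2k+1}a_jt^{j-1},\qquad\varphi=\sum_{j=1}^{2k+1}a_je_j^*.$$
Then $\|\varphi\|\le4^k$ and $\varphi(y-F(y))=\int_0^{\|y\|^2}P$. The derivative of this function vanishes at every $z_i$, so $\varphi F'_{z_i}=\varphi$. By (3.2),
$$4^k\varepsilon^+\ge\varphi(x^+)=\int_0^{\varepsilon^2}P\ge b_k\,\varepsilon^{4k+2}.\qquad\square$$

Two questions are left open: the exact optimal order in finite dimensions when $s>q$, and termination in several steps for analytic operators when $d=2k$.

Our last example shows that the condition $2k>d$ in Theorem 3.6(c) is sharp. It also shows that an obstruction to one exact step need not be an obstruction to the iteration.

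**Example 3.7.** Let $2k\le d<\infty$ and $D=\mathbb R^d$, write $\xi=e_1^*(x)$, and consider the equation
$$F(x)=x+(\xi^2,\xi^3,\dots,\xi^{d+1})=0,$$
with solution $x^*=0$. Let $0<|\xi|<1$, and put $u_i=e_1^*(z_i)$. If a $k$-point step from $x$ gave $x^+=0$, then $Lx=F(x)$. Together with $\sum\lambda_i=1$, this means that
$$\xi\sum_{i=1}^k\lambda_iP(u_i)=\int_0^\xi P$$
for all polynomials $P$ of degree at most $d$. This fails for $P(t)=\prod_i(t-u_i)^2$. Hence no single $k$-point step from $x$ reaches $0$.

However, two steps of Bartle's method (1.2) do. Take $x_0=x$ and $z_0=x/2$. Then $F'_{z_0}$ is triangular and invertible, and
$$e_1^*(x_1)=\xi-\frac{\xi+\xi^2}{1+\xi}=0.$$
It follows that $F(x_1)=x_1$, and the choice $z_1=0$ gives $x_2=0$. The operators of Theorems 3.1(b), 3.5(b) and 3.6(b), (d) admit no such repair in any number of steps.
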